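# Multiclass Self-Directed Learning and Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-directed learner is shown a pool of $n$ unlabeled instances and decides in which order to predict their labels. We characterize agnostic learnability in this model for arbitrary label spaces. For every nontrivial concept class the optimal regret is either $\tilde\Theta(\sqrt n)$ or $\Theta(n)$, according to whether a parameter we call the *order-free dimension* is finite. Devulapalli and Hanneke (2024) had analyzed the agnostic problem for two labels. We also show that a uniformly random order is optimal up to logarithmic factors, and we determine the rate of every class under orders that are only partly random.

The algorithm builds on the subsequence experts of Hanneke, Moran, Raman, Subedi, and Tewari (2023). Their reduction needs a learner whose mistake bound holds in every order, which a self-directed learnable class need not have. We show that such a learner does exist once it may abstain on a small part of the pool, and we combine the resulting experts across all sizes of the abstention set.

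## 1. Introduction

In many prediction tasks the instances are all available at the start, and the predictor may schedule them as it likes. A system that identifies the people in a photo archive, for instance, can decide which photo to submit for verification next. The set of possible answers in such a task is often enormous.

The *self-directed* model of Goldman and Sloan (1994) captures this freedom. Ben-David, Eiron, and Kushilevitz (1995) and Ben-David, Kushilevitz, and Mansour (1997) compared it with models in which the order is fixed beforehand. Devulapalli and Hanneke (2024) characterized its optimal realizable mistake bound for any label space. For the agnostic setting they considered binary classes, where they bounded the regret between $\Omega(\sqrt{\mathrm{VC}\cdot n})$ and $O(\sqrt{\mathrm{VC}\cdot n\log n})$.

In the neighboring models, agnostic learning with infinitely many labels is now understood. Hanneke, Moran, Raman, Subedi, and Tewari (2023) settled the standard online model, by a reduction to the realizable case that never enumerates labels. The same reduction was later used when the pool is known and the adversary orders it, either in advance (Hanneke, Raman, Shaeiri, and Subedi, 2024) or adaptively (Hanneke and Shaeiri, 2026).

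To our knowledge, the self-directed case has remained open, even for classes with a constant mistake bound. The reduction runs many copies of a realizable learner on one common sequence. Copies of a self-directed learner each demand their own order, and their guarantees say nothing about any other order. With two labels this is harmless, since Sauer's lemma supplies polynomially many experts that work in every order. With infinitely many labels, a class can be learnable with two mistakes and yet have linear regret in every order fixed in advance (Example 2).

We resolve this case. The proof also shows that the freedom to choose the order improves the worst-case regret by at most logarithmic factors over shuffling the pool.

### 1.1 Setting and Summary of Main Results

Fix sets $\mathcal X$ and $\mathcal Y$ and a concept class $\mathbb H\subseteq\mathcal Y^{\mathcal X}$ with $|\mathbb H|\ge2$. The learner is shown a *pool* $(x_1,\dots,x_n)\in\mathcal X^n$, in which repetitions are allowed.

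In round $t$ the learner selects an unlabeled position of the pool, possibly at random. Write $X_t$ for the instance there. The learner announces a finitely supported distribution $p_t$ on $\mathcal Y$. The adversary, who sees the history including $X_t$ and $p_t$, then reveals a label $Y_t$. The *regret* is
$$
\sum_{t=1}^n\bigl(1-p_t(Y_t)\bigr)-\min_{h\in\mathbb H}\sum_{t=1}^n\mathbb 1[h(X_t)\ne Y_t].
$$

Let $\mathrm{Reg}_{\mathrm{SD}}(n)$ be the infimum over learners of the worst-case expected regret over pools and adversaries. The class is *agnostically self-directed learnable* if $\mathrm{Reg}_{\mathrm{SD}}(n)=o(n)$. It is *realizably* self-directed learnable if some deterministic learner makes $o(n)$ mistakes whenever the labels agree with a concept. We address the following question.

> Which classes are agnostically self-directed learnable? Does realizable learnability suffice?

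The answer is given by the *order-free dimension* $\mathrm{OF}(\mathbb H)$ of Definition 3. It is the largest size of a pool on which every deterministic self-directed learner can be made to err in every round, with realizable labels.

**Theorem 1 (Main Result).** *Agnostic self-directed learnability, realizable self-directed learnability, and finiteness of $d=\mathrm{OF}(\mathbb H)$ are equivalent. If $d=\infty$, then $\mathrm{Reg}_{\mathrm{SD}}(n)\ge n/2$. If $d<\infty$, then for all $n\ge2$,*
$$
\sqrt{n/8}\;\le\;\mathrm{Reg}_{\mathrm{SD}}(n)\;\le\;C_d\sqrt n\,(\ln n)^{c_d},
$$
*where $C_d$ and $c_d$ depend only on $d$. The upper bound can be attained with a uniformly random order, and also with a deterministic adaptive order.*

For a deterministic order, an adaptive adversary is equivalent to the worst fixed labeling. For a random order, it matters that the labels may depend on the order so far, as in the hybrid model of Lazaric and Munos (2009). Shuffling a labeling that was fixed in advance gives a different problem, close to batch learning (Bernasconi et al., 2025).

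The main step of the proof constructs, for every $s$, a learner that abstains on at most $s$ pool points at any time and makes $\tilde O(n/s)$ mistakes on realizable sequences *in every order*. This learner can be run on subsequences, so it yields experts in the manner of Hanneke et al. (2023). A single value of $s$ would give regret $\tilde O(s+n/\sqrt s)$, which is at best $\tilde O(n^{2/3})$. We reach $\tilde O(\sqrt n)$ by passing each expert's abstentions to experts with a smaller $s$.

Our exponent $c_d$ is exponential in $d$, and we do not know whether any logarithmic factor is needed.

**Open Problem 1.** Does $\mathrm{OF}(\mathbb H)<\infty$ imply $\mathrm{Reg}_{\mathrm{SD}}(n)=O(\sqrt n)$?

Our second result measures how much randomness the order needs. For $\sigma\in[1/n,1]$, suppose the *adversary* chooses the distribution of the next position. It must give each of the $u$ unlabeled positions probability at most $1/(\sigma u)$. We call such an order *$\sigma$-random*, and write $\mathrm{Reg}_\sigma(n)$ for the optimal regret.

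This is a finite-pool version of the smoothness condition of Haghtalab, Roughgarden, and Shetty (2020). The case $\sigma=1$ is the uniformly random order, and $\sigma=1/n$ is the model of Hanneke and Shaeiri (2026). Below, $\mathrm D(\mathbb H)\ge \mathrm{OF}(\mathbb H)$ is the level-constrained Littlestone dimension, recalled in Section 2.

**Theorem 2.** *Uniformly over $\sigma\in[1/n,1]$,*
$$
\mathrm{Reg}_\sigma(n)=
\begin{cases}
\tilde\Theta(\sqrt n)&\text{if }\mathrm D(\mathbb H)<\infty,\\
\tilde\Theta(\sqrt{n/\sigma})&\text{if }\mathrm{OF}(\mathbb H)<\infty=\mathrm D(\mathbb H),\\
\Theta(n)&\text{if }\mathrm{OF}(\mathbb H)=\infty.
\end{cases}
$$

Throughout, a tilde hides constants and powers of $\ln n$ that may depend on $\mathbb H$. The first upper bound in Theorem 2 is due to Hanneke and Shaeiri (2026). The middle case occurs only for infinite label spaces.

## 2. Definitions

Write $[n]=\{1,\dots,n\}$, and fix a default label $y_0\in\mathcal Y$. For $V\subseteq\mathbb H$, let $V_{(x,y)}=\{h\in V:h(x)=y\}$. A sequence of examples is *realizable* if some $h\in\mathbb H$ agrees with all of them. For a multiset $A$, let $A-x$ be $A$ with one copy of $x$ removed.

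**Definition 3.** A class $V$ *shatters* the empty multiset if $V\neq\emptyset$. It shatters a nonempty finite multiset $A$ of instances if, for **every** $x\in A$, there are labels $y\ne y'$ such that both $V_{(x,y)}$ and $V_{(x,y')}$ shatter $A-x$. The *order-free dimension* $\mathrm{OF}(\mathbb H)$ is the supremum of the sizes of multisets shattered by $\mathbb H$.

By induction, shattering is preserved when $V$ is enlarged or elements are removed from $A$, and a shattered multiset has no repetitions. For two labels, $\mathrm{OF}$ is the VC dimension.

The *level-constrained Littlestone dimension* $\mathrm D(\mathbb H)$ of Hanneke et al. (2024) asks for only one order. It is the supremum of those $q$ for which there are instances $z_1,\dots,z_q$ and a perfect binary tree of depth $q$ with two properties. The two edges leaving each node at depth $i-1$ carry distinct labels for $z_i$, and every root-to-leaf path is realizable. Any ordering of a shattered set produces such a tree, so $\mathrm{OF}(\mathbb H)\le\mathrm D(\mathbb H)$.

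Learners that trade mistakes for abstentions were studied by Sayedi, Zadimoghaddam, and Blum (2010). We use a version that limits the size of the abstention set.

**Definition 4.** A *selective learner* on a finite set $P\subseteq\mathcal X$ is a deterministic algorithm whose state specifies a function $f:P\to\mathcal Y\cup\{\bot\}$. It *abstains* at $x$ if $f(x)=\bot$, and makes a *mistake* on $(x,y)$ if $f(x)\notin\{y,\bot\}$. Its state changes only on mistakes.

It is an *$(s,B)$-learner* if, on every realizable sequence of examples from $P$, it makes at most $B$ mistakes and each function it holds abstains on at most $s$ points.

### 2.1 Background

The reduction of Hanneke et al. (2023) starts from a learner that updates only on mistakes and makes at most $B$ of them on realizable sequences. For each set $J$ of at most $B$ rounds, it creates an expert that feeds this learner the observed examples from the rounds in $J$.

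Let $R^*$ be the set of rounds on which the best concept is correct, and let $J^*$ be the learner's mistakes when run on $R^*$. Then the expert for $J^*$ is correct on $R^*\setminus J^*$. The number of experts does not depend on $\mathcal Y$, because their labels are read from the data.

We aggregate experts with the following standard guarantee, which does not require knowing the number of rounds.

**Lemma 5** (consequence of Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). *Given $N$ experts with losses in $[0,1]$, run exponential weights with rate $\sqrt{8\ln N/t}$ in round $t$. After any number $\tau$ of rounds, the total weighted average loss exceeds the total loss of each expert by at most $2\sqrt{\tau\ln N}$.*

## 3. Agnostic Self-Directed Learnability of Classes with Finite Order-Free Dimension

Until the proof of Theorem 1, assume $d=\mathrm{OF}(\mathbb H)<\infty$ and fix $n\ge2$. We may treat the pool as a set of $n$ distinct points. Indeed, passing to the class $\{i\mapsto h(x_i):h\in\mathbb H\}$ on $[n]$ creates no shattered set of size $d+1$, and this is the only property we use. Set
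$$
K=2d(d+1)3^d,\qquad k=K+1,\qquad \lambda=\lceil\log_{3/2}n\rceil,\qquad Q=8k\lambda,\qquad \Gamma=Q^{3k+2}.
$$

### 3.1 Learning with Few Abstentions in Every Order

We first allow abstention on half of the points. The potential below uses the probability that a random tuple is shattered. This idea appears for binary classes in Hanneke (2012) and in Goel, Hanneke, Moran, and Shetty (2023). Hanneke et al. (2024) use a related count for multiclass problems.

**Lemma 6.** *Every nonempty finite set $W$ has a $(|W|/2,K)$-learner.*

**Proof.** Let $\rho_\ell(V)$ be the fraction of tuples in $W^\ell$ whose multiset is shattered by $V$. Put
$$
\Phi(V)=\sum_{\ell=0}^d\rho_\ell(V),\qquad \delta=\frac1{2(d+1)3^d}.
$$
Each $\rho_\ell$ is monotone in $V$, and $1\le\Phi(V)\le d+1$ for nonempty $V$.

The learner holds a class $V$, initially $\mathbb H$. Call a label $y$ *heavy* at $x$ if $\Phi(V_{(x,y)})>\Phi(V)-\delta$. The learner abstains at points with at least two heavy labels. Elsewhere it predicts the heavy label, or $y_0$ if there is none. After a mistake on $(x,y)$, it replaces $V$ by $V_{(x,y)}$.

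Each mistake lowers $\Phi$ by at least $\delta$, and $V$ stays nonempty on a realizable sequence. Hence there are at most $d/\delta=K$ mistakes.

Let $Z$ be the abstention set for a nonempty $V$, and suppose $|Z|>|W|/2$. Fix two heavy labels at each point of $Z$, and draw $z_0,\dots,z_d$ independently and uniformly from $Z$. The class $V$ shatters the empty tuple but not the whole tuple. So there is a minimal nonempty index set $I$ for which $V$ does not shatter $z_I$. By Definition 3, there are $i\in I$ and one of the two fixed heavy labels $y$ at $z_i$ such that
$$
z_{I\setminus\{i\}}\text{ is shattered by }V\text{ but not by }V_{(z_i,y)}.\tag{1}
$$

Now fix $i$, a set $I\ni i$ of size $\ell+1$, and the choice between the two labels. Given $z_i$, the tuple $z_{I\setminus\{i\}}$ is uniform on $Z^\ell$. The probability of (1) is therefore at most
$$
2^\ell\bigl(\rho_\ell(V)-\rho_\ell(V_{(z_i,y)})\bigr)\le 2^\ell\bigl(\Phi(V)-\Phi(V_{(z_i,y)})\bigr)<2^\ell\delta .
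$$
A union bound gives $1<2(d+1)\sum_{\ell=0}^d\binom d\ell2^\ell\delta=1$, a contradiction. ∎

One could shrink the abstention set by applying Lemma 6 to it recursively. But every mistake would restart all deeper levels, giving a bound of about $(n/s)^{\log_2(K+1)}$. We need the exponent to be $1$.

To get it, we keep all old learners and group together points that are likely to need attention at similar future times. The next lemma forecasts those times from the past. It plays the role that formations play in Davenport–Schinzel arguments (see Cibulka and Kynčl, 2012), except that our groups must be chosen online.

**Lemma 7.** *There is a map $w$ from nonempty subsets of $[n]$ to nondecreasing vectors $(w_0,\dots,w_k)$ of positive integers, taking at most $Q^{k+1}$ values, with the following property. For $a\in A\subseteq[n]$, say that $a$ **succeeds** in $A$ if, for the vector $w(A\cap[a])$, the set $A$ meets each of the intervals*
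$$
(a+w_{\ell-1},\,a+w_\ell],\qquad \ell=1,\dots,k.
$$
*Then in every $A\subseteq[n]$, all but at most $|A|/4+2Q^{2k}$ elements succeed.*

**Proof.** Write $A=\{a_1<\dots<a_M\}$. At $a_i$ with $i\le Q^{2k}$, output the all-ones vector. At $a_i$ with $i>Q^{2k}$, let $w_\ell$ be the least power of two that is at least
$$
b_\ell=a_i-a_{i-Q^{2\ell}},\qquad \ell=0,\dots,k.
$$
This depends only on $A\cap[a_i]$. Each coordinate takes at most $\lambda+1\le Q$ values.

We claim that, for positive integers $u,v$, at most $\lambda Mu/v$ indices $i\in(v,M-u]$ satisfy
$$
a_{i+u}-a_i>\tfrac12(a_i-a_{i-v}).\tag{2}
$$
Cover $(v,M]$ by at most $M/v$ blocks of the form $(c,c+v]$, with $c\ge v$. Suppose some block contains more than $\lambda u$ such indices. Choose $i_0<\dots<i_\lambda$ among them, with consecutive gaps at least $u$, and put $\Delta_j=a_{i_j}-a_c\ge1$.

Since $c\ge i_j-v$, inequality (2) gives
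$$
\Delta_{j+1}-\Delta_j\ge a_{i_j+u}-a_{i_j}>\Delta_j/2 .
$$
Thus $\Delta_\lambda>(3/2)^\lambda\ge n$, which is impossible. This proves the claim. Applying it to the reflected set $n+1-A$ shows that at most $\lambda Mu/v$ indices $i\in(u,M-v]$ satisfy
$$
a_i-a_{i-u}>\tfrac12(a_{i+v}-a_i).\tag{3}
$$

Discard the first and last $Q^{2k}$ indices. For each $\ell\in[k]$, also discard the indices satisfying (2) with $(u,v)=(Q^{2\ell-1},Q^{2\ell})$, and those satisfying (3) with $(u,v)=(Q^{2\ell-2},Q^{2\ell-1})$. The number discarded is at most
$$
2Q^{2k}+2k\lambda M/Q=2Q^{2k}+M/4.
$$
For every remaining $i$ and every $\ell\in[k]$,
$$
w_{\ell-1}<2b_{\ell-1}\le a_{i+Q^{2\ell-1}}-a_i\le b_\ell\le w_\ell .
$$
Hence $a_i$ succeeds. ∎

**Theorem 8.** *For every set $P$ of $m\le n$ points and every real $s>0$, there is an $(s,\Gamma m/s)$-learner on $P$.*

**Proof.** If $s\le\Gamma$, predict $y_0$ initially and memorize every correction. This learner never abstains and makes at most $m$ mistakes. From now on assume $s>\Gamma$.

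*The learner.* It keeps a growing list of subsets of $P$, called *cells*. The list is initially empty, and each cell runs its own copy of the learner from Lemma 6.

A point is *uncovered* if every cell containing it abstains on it. The learner abstains on uncovered points. On any other point it follows the earliest cell that contains the point and does not abstain there. After a mistake, it passes the example to that cell only.

At the start, and after each mistake, the learner performs *repairs* for as long as more than $s$ points are uncovered. Repairs are numbered consecutively over the whole execution. Let $U_j$ be the uncovered set just before repair $j$. This repair partitions $U_j$ according to the value of
$$
x\mapsto w\bigl(\{j'\le j:x\in U_{j'}\}\bigr),
$$
and opens one new cell for each nonempty part. It opens at most $Q^{k+1}$ cells. The rule is defined for $j\le n$, and we show next that repair $n$ is never reached.

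*The number of repairs.* Fix a realizable sequence, and halt the execution if repair $n$ is completed. Let $N\le n$ be the number of repairs performed, and put $A_x=\{j\in[N]:x\in U_j\}$.

Consider a cell $W$ opened in repair $j$. All $x\in W$ have the same vector $w(A_x\cap[j])$, and hence the same $k$ disjoint intervals
$$
I_\ell=(j+w_{\ell-1},\,j+w_\ell]\cap[N].
$$
We claim that $j$ succeeds in $A_x$ for at most half of the points $x\in W$.

This is clear if some $I_\ell$ is empty. Otherwise, each $I_\ell$ determines a period of the execution, from its first repair to its last. These $K+1$ periods are disjoint, and all begin after $W$ is opened. The learner of $W$ receives a realizable sequence, so it changes state at most $K$ times. It therefore holds a single function throughout the period of some $I_\ell$.

If $j$ succeeds in $A_x$, then $x$ is uncovered at some moment of that period, so this function abstains at $x$. Lemma 6 allows at most $|W|/2$ such points, which proves the claim.

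The cells opened in repair $j$ partition $U_j$. So at least half of all pairs $(x,j)$ with $j\in A_x$ are failures. By Lemma 7,
$$
\tfrac12\sum_{x\in P}|A_x|\le\tfrac14\sum_{x\in P}|A_x|+2mQ^{2k}.
$$
Consequently
$$
Ns\le\sum_{j=1}^N|U_j|=\sum_{x\in P}|A_x|\le8mQ^{2k}.
$$
Since $s>\Gamma\ge8Q^{2k}$, we get $N<n$. Thus the execution is never halted, and every run of repairs ends with at most $s$ uncovered points.

*The number of mistakes.* Each mistake is a mistake of one cell. The total is at most
$$
K\cdot N\cdot Q^{k+1}\le8KQ^{3k+1}m/s\le\Gamma m/s.\qquad∎
$$

### 3.2 The Agnostic Algorithm

We describe an algorithm $\mathbb A_{\mathrm{RO}}$ for $\sigma$-random orders. It works in epochs and restarts in each one. An epoch that begins with a set $P$ of $m\ge2$ unlabeled points lasts $T=\lceil m/2\rceil$ rounds, which we number $1,\dots,T$. When only one point remains, the algorithm predicts $y_0$. Within an epoch, put
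$$
\Lambda=m/\sigma,\qquad r=\lceil\log_2\sqrt\Lambda\rceil .
$$

*Experts.* For each level $j\in[r]$, let $\mathbb A_j$ be the $(m2^{-j},\Gamma2^j)$-learner on $P$ given by Theorem 8. Let
$$
\mathcal J_j=\{J\subseteq[T]:|J|\le\Gamma2^j\}.
$$
Since $T+1\le n$, we have $\ln|\mathcal J_j|\le L_j$, where $L_j=\Gamma2^j\ln n$.

For $J\in\mathcal J_j$, let $f_t^{j,J}$ be the function held by $\mathbb A_j$ after it receives the examples $(X_u,Y_u)$ with $u\in J$ and $u<t$, in order. If these examples are not realizable, let $f_t^{j,J}$ be the constant $y_0$. Expert $(j,J)$ outputs $g_t^{j,J}=f_t^{j,J}(X_t)$, which may be $\bot$.

*Aggregation.* The experts are arranged in a tree, whose nodes at depth $j\le r$ are the tuples $(J_1,\dots,J_j)\in\mathcal J_1\times\dots\times\mathcal J_j$. Such a node is *active* in round $t$ if $g_t^{1,J_1}=\dots=g_t^{j,J_j}=\bot$. The root is always active. Each active node outputs a distribution on $\mathcal Y$, as follows.

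- An active leaf outputs the point mass at $y_0$.
- A node $v$ at depth $j-1$ runs the algorithm of Lemma 5 over $\mathcal J_j$, on its own active rounds only. The advice of $J$ is the point mass at $g_t^{j,J}$ if this is a label. Otherwise the child $(v,J)$ is active, and the advice of $J$ is that child's output. The node outputs the weighted average of the advice. Advice $p$ is charged the loss $1-p(Y_t)$.

The algorithm announces the output of the root. This is a form of algorithmic chaining; compare Cesa-Bianchi, Gaillard, Gentile, and Gerchinovitz (2017) and Livni and Singla (2026). Here the levels are linked by abstentions, so no cover of $\mathbb H$ is needed.

**Theorem 9.** *For every pool of size $n$, every $\sigma\in[1/n,1]$, and every adversary using a $\sigma$-random order, the expected regret of $\mathbb A_{\mathrm{RO}}$ is $O(\Gamma\sqrt{n/\sigma}\,\ln n)$, with an absolute implied constant.*

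**Proof.** Fix an epoch and condition on the history before it.

*Abstentions.* Let $\alpha_j$ be the largest number of rounds in which any one expert of level $j$ abstains, and set $\alpha_0=T$.

The function $f_t^{j,J}$ is determined before $X_t$ is drawn, and it abstains on at most $m2^{-j}$ points. More than $m/2$ points are unlabeled at that time. So the conditional probability of an abstention is at most $2^{1-j}/\sigma$. The number $\xi$ of abstentions of a fixed expert therefore satisfies
$$
\mathbb E\,e^{\xi}\le\exp\bigl((e-1)T2^{1-j}/\sigma\bigr)\le\exp(4\Lambda2^{-j}).
$$
Summing over $\mathcal J_j$ and applying Jensen's inequality gives
$$
\mathbb E\,\alpha_j\le L_j+4\Lambda2^{-j}.\tag{4}
$$
This also holds for $j=0$, with $L_0=\Gamma\ln n$, because $T\le\Lambda$.

*A good path in the tree.* Fix any outcome of the epoch. Let $h^*$ be a concept with the fewest errors in the epoch, and let $R^*=\{t\in[T]:h^*(X_t)=Y_t\}$. Let $J_j^*$ be the set of rounds in which $\mathbb A_j$ makes a mistake when it is run on the realizable subsequence $R^*$.

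Theorem 8 holds in every order, so $J_j^*\in\mathcal J_j$. Since $\mathbb A_j$ changes state only on mistakes, it passes through the same states when it receives only the rounds in $J_j^*$. Hence
$$
g_t^{j,J_j^*}\in\{Y_t,\bot\}\qquad\text{for all }t\in R^*\setminus J_j^*.\tag{5}
$$

Let $S_j$ be the set of rounds in which the node $(J_1^*,\dots,J_j^*)$ is active, and let $\mathrm{Loss}_j$ be its total loss in those rounds. Then $[T]=S_0\supseteq\dots\supseteq S_r$ and $|S_j|\le\alpha_j$.

At the node of depth $j-1$ on this path, the advice of $J_j^*$ incurs loss $\mathrm{Loss}_j$ on $S_j$. On $S_{j-1}\setminus S_j$ the advice is a label, and by (5) it can be wrong only outside $R^*$ or inside $J_j^*$. Lemma 5 gives
$$
\mathrm{Loss}_{j-1}\le\mathrm{Loss}_j+\bigl|(S_{j-1}\setminus S_j)\setminus R^*\bigr|+\Gamma2^j+2\sqrt{\alpha_{j-1}L_j}.
$$
The sets $S_{j-1}\setminus S_j$ are disjoint, and $\mathrm{Loss}_r\le\alpha_r$. Summing over $j$ bounds the regret in the epoch:
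$$
\mathrm{Loss}_0-(T-|R^*|)\le\alpha_r+\sum_{j=1}^r\Bigl(\Gamma2^j+2\sqrt{\alpha_{j-1}L_j}\Bigr).\tag{6}
$$

*Expectations.* The right side of (6) does not involve $h^*$. By (4) and Jensen's inequality,
$$
\mathbb E\sqrt{\alpha_{j-1}L_j}\le\sqrt{(L_j+8\Lambda2^{-j})L_j}\le L_j+\sqrt{8\Gamma\Lambda\ln n}.
$$
We also have $\sqrt\Lambda\le2^r\le2\sqrt\Lambda$. Therefore $\mathbb E\,\alpha_r\le L_r+4\sqrt\Lambda$ and $\sum_{j\le r}2^j\le4\sqrt\Lambda$.

Finally, $r=O(\ln n)$ because $\Lambda\le n^2$, and $\Gamma\ge\ln n$. So the expectation of (6) is $O(\Gamma\sqrt{m/\sigma}\,\ln n)$.

The total regret is at most the sum of the epoch regrets, plus one for the last point. Since $m$ at least halves between epochs, the sum is geometric, and the bound follows. ∎

**Proof of Theorem 1.** *Infinite dimension.* Take a shattered pool of size $n$. The adversary maintains that the concepts consistent with the history shatter the unlabeled points. Whichever point is selected, two labels preserve this property, and the adversary picks one with $p_t(Y_t)\le1/2$. The final sequence is realizable. The regret is thus at least $n/2$, and a deterministic learner errs in every round.

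*Finite dimension: lower bound.* Take $n$ copies of a point on which two concepts disagree, and choose between their labels by fair coins. The learner's expected loss is at least $n/2$. The better of the two concepts has loss $n/2-|\epsilon_1+\dots+\epsilon_n|/2$, where the $\epsilon_t$ are independent uniform signs. Khintchine's inequality gives $\mathbb E|\epsilon_1+\dots+\epsilon_n|\ge\sqrt{n/2}$. So the expected regret is at least $\sqrt{n/8}$.

*Finite dimension: upper bound.* Select positions uniformly at random and apply Theorem 9 with $\sigma=1$. This gives the stated bound with $c_d=3K+6$.

To make the order deterministic, keep the prediction rule of $\mathbb A_{\mathrm{RO}}$. Define the value of a complete history to be its regret. For an incomplete history $\eta$, define $\mathrm{val}(\eta)$ as the average, over unlabeled positions $i$, of $\sup_y\mathrm{val}(\eta,(i,y))$.

Against the uniformly random order, an adversary who picks nearly maximizing labels achieves expected regret arbitrarily close to the value of the empty history. That value therefore obeys the bound of Theorem 9. Now let the learner always select a position that minimizes the supremum. The value then never increases, so the final regret obeys the same bound.

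*Finite dimension: realizable learnability.* Run the learner of Lemma 6 on the set $W$ of unlabeled points. While more than half of $W$ is unlabeled, there is an unlabeled point at which it does not abstain, and we select that point. This halves the pool with at most $K$ mistakes. Repeating the procedure gives at most $K(1+\log_2n)$ mistakes. ∎

## 4. Random Order Versus Adversarial Order

We now prove the trichotomy, and then give examples that separate its cases. The remaining lower bound adapts the block construction of Ben-David, Pál, and Shalev-Shwartz (2009).

**Proof of Theorem 2.** The lower bounds $n/2$ and $\sqrt{n/8}$ in the proof of Theorem 1 hold regardless of how the order is generated.

If $\mathrm D(\mathbb H)<\infty$, then Hanneke and Shaeiri (2026, Theorems 1.2 and 1.4) give a learner that knows the pool and has regret $\tilde O(\sqrt n)$ for every order and labeling. If $\mathrm{OF}(\mathbb H)<\infty$, then Theorem 9 gives $\tilde O(\sqrt{n/\sigma})$.

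It remains to show that $\mathrm D(\mathbb H)=\infty$ implies $\mathrm{Reg}_\sigma(n)\ge\sqrt{n/\sigma}/16$. For $\sigma>1/4$ this follows from the bound $\sqrt{n/8}$. Otherwise put
$$
a=\lceil\sigma n\rceil\le2\sigma n,\qquad q=\lfloor n/(2a)\rfloor\ge n/(4a).
$$
Take a level-constrained tree on instances $z_1,\dots,z_q$. The pool consists of $2a$ copies of each $z_i$, padded arbitrarily to size $n$.

The adversary starts at the root and plays $q$ stages of $a$ rounds each. In stage $i$ it draws uniformly from the unlabeled copies of $z_i$. At least $a\ge\sigma n$ copies are available, so this is allowed. It labels each draw by a fair coin between the two labels at the current node. At the end of the stage it follows the edge whose label was used more often, breaking ties arbitrarily.

After stage $q$, it takes a concept $h$ consistent with the resulting path. It presents the remaining points in uniformly random order, labeled by $h$.

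As before, each stage contributes at least $\sqrt{a/8}$ to the expected regret against $h$. The remaining rounds contribute a nonnegative amount. The total is at least
$$
q\sqrt{a/8}\ge\frac{n}{4\sqrt{8a}}\ge\frac{\sqrt{n/\sigma}}{16}.\qquad∎
$$

In both examples below, $\mathcal X=\mathbb N$. A concept is indexed by a finite sequence $z$ of distinct points and a bit string $b$ of the same length. The second class is that of Raman, Subedi, and Tewari (2024), transferred to $\mathbb N$. The first is a variant of it.

**Example 1: PAC learnability does not suffice.** Let $h_{z,b}(z_i)=(z_{\le i},b_{\le i})$, and let $h_{z,b}(x)=*$ for $x$ outside $z$.

The concepts extending a given prefix shatter every finite set disjoint from that prefix. This follows by induction, since any point of the set can be appended to the prefix with either bit. Hence $\mathrm{OF}(\mathbb H)=\infty$.

On the other hand, a realizable sample is consistent with the concept spelled out by its longest label, or with the constant $*$ if all its labels are $*$. This is a sample compression scheme of size one, so the class is agnostically PAC learnable (David, Moran, and Yehudayoff, 2016).

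**Example 2: no order fixed in advance suffices.** Let $h_{z,b}(z_i)=(z,b_{\le i})$, and let $h_{z,b}(x)=(z,*)$ for $x$ outside $z$.

A self-directed learner learns $z$ from its first label. It then selects the pool point that comes last in $z$, whose label determines all the others. It makes at most two mistakes, so $\mathrm{OF}(\mathbb H)\le2$.

If an order on $n$ distinct points is fixed in advance, the adversary can take $z$ to be that order and choose one fresh bit per round. This forces regret $n/2$, and shows that $\mathrm D(\mathbb H)=\infty$. Nevertheless, Theorem 1 gives regret $\tilde O(\sqrt n)$ for a random order that is revealed one point at a time.

### 4.1 Finite Label Spaces

The middle case of Theorem 2 requires infinitely many labels, by a standard counting argument.

**Proposition 10.** *If $|\mathcal Y|<\infty$ and $d=\mathrm{OF}(\mathbb H)<\infty$, then $\mathrm D(\mathbb H)=O(d\log(d|\mathcal Y|))$.*

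**Proof.** A set shattered in the sense of Natarajan (1989) is also shattered in the sense of Definition 3, using its two designated labels at each point. So the Natarajan dimension is at most $d$. Natarajan's lemma then bounds the number of realizable labelings of $q$ points by $(q|\mathcal Y|^2)^d$.

A level-constrained tree of depth $q$ exhibits $2^q$ distinct labelings. Thus $2^q\le(q|\mathcal Y|^2)^d$, which gives the claim. ∎
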